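# SOMEWHERE TRAVELLING IS EASY: AN ERDŐS–SZEKERES THEOREM FOR MASTER TOURS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1935, Erdős and Szekeres showed that $n$ points in general position in the plane contain $\Omega(\log n)$ vertices of a convex polygon. Such points have a *master tour*: one tour that induces an optimal travelling salesman tour on each of their subsets.

We ask how many points with a master tour can be found among any $n$ points of Euclidean space $\mathbb R^d$. For fixed $d\ge2$ and large $n$, the guaranteed number is shown to lie between two positive powers of $\log n$, and both exponents are of the form $2^{-\Theta(d)}$. The number is $\Theta(\log n)$ in the plane, but in $\mathbb R^3$ it lies between $\Omega((\log n)^{1/4})$ and $(\log n)^{1/2+o(1)}$. The theorem does not extend to all norms: for a suitable norm on $\mathbb R^3$, there are arbitrarily large sets in which no five points have a master tour.

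**Key words.** travelling salesman problem, Kalmanson condition, master tour, Erdős–Szekeres theorem, Ramsey theory

**AMS subject classifications.** 05D10, 52C10, 90C27

## 1. Introduction

An instance of the *travelling salesman problem* (TSP) consists of $n$ cities with symmetric distances $c_{ij}$, and a shortest closed tour through the cities is sought. Following Papadimitriou [14], a tour is a *master tour* if, whichever cities are skipped, it visits the remaining ones in an optimal order. Building on work of Kalmanson [12], Deineko, Rudolf, and Woeginger [6] proved that $\langle1,\dots,n\rangle$ is a master tour exactly if the *Kalmanson conditions*

$$c_{ij}+c_{k\ell}\le c_{ik}+c_{j\ell},\tag{1.1}$$

$$c_{i\ell}+c_{jk}\le c_{ik}+c_{j\ell}\tag{1.2}$$

hold for all $i<j<k<\ell$. They also showed how to recognize instances with a master tour in polynomial time; see [3] for a faster algorithm and [5] for the geometry of planar instances.

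The standard example is the vertex set of a convex polygon. By the theorem of Erdős and Szekeres [9], every planar instance in general position therefore contains $\Omega(\log n)$ cities with a master tour. Suk's bound [16] improves this to $(1-o(1))\log n$, where logarithms have base two. The argument is confined to the plane, where the diagonals of a convex quadrangle intersect. The Kalmanson conditions, on the other hand, make sense in every dimension. Does every large instance in $\mathbb R^d$ contain many cities with a master tour, and if so, how many? We are not aware of earlier work on this question.

General Ramsey theory does not settle it. The theorem of Conlon et al. [4] on semi-algebraic relations yields a sequence of $(\log\log n)^{\Omega(1)}$ points in which all quadruples behave alike. However, it does not exclude that they all violate (1.2).

For a finite point set $P$, let $\mu(P)$ be the largest size of a subset that has a master tour. Let $f_d(n)$ be the minimum of $\mu(P)$ over all $n$-point sets in Euclidean space $\mathbb R^d$. We establish the following results, in which $d\ge 2$ is fixed and $n$ tends to infinity.

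1. There are positive exponents $a_d$ and $b_d$ with
$$\Omega\big((\log n)^{a_d}\big)\le f_d(n)\le O\big((\log n)^{b_d}\big).$$
As $d\to\infty$, they satisfy $a_d\ge(1/\sqrt2-o(1))^d$ and $b_d\le(\sqrt3/2+o(1))^d$.
2. We have $f_2(n)=\Theta(\log n)$, whereas $\Omega((\log n)^{1/4})\le f_3(n)\le(\log n)^{1/2+o(1)}$. The exponent $1/2$ is exact for sets in $\mathbb R^3$ whose connecting lines all have slope at most $n^{-2}$ relative to a common axis.
3. For a suitable norm on $\mathbb R^3$, there are arbitrarily large sets $P$ with $\mu(P)=4$.

Thus master tours and convex position react to the dimension in opposite ways. Pohoata and Zakharov [15] proved that for $d\ge3$, sets in general position contain $\omega(\log n)$ points in convex position. They may contain only $o(\log n)$ points with a master tour.

Our lower bounds build on the work of Moshkovitz and Shapira [13] on monotone paths. Our examples use the geometric version of the Erdős–Hajnal stepping-up construction [4, 8], in the form given by Jin and Tomon [11]. The main work lies in choosing the slopes in this construction and in analyzing the subsets that satisfy (1.2).

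*Organization of the paper.* Section 2 fixes the notation and quotes the tools that we need. Section 3 translates the Kalmanson conditions into conditions on slopes. The lower bounds on $f_d(n)$ are proved in section 4 and the upper bounds in section 5. Section 6 contains result (3), and section 7 lists open questions.

## 2. Definitions and preliminaries

A sequence of points is a *Kalmanson sequence* if its distances fulfill (1.1) and (1.2). Four points can be split into two pairs in three ways. The *length* of such a pairing is the sum of its two distances. If a tour visits $p,q,r,s$ in this cyclic order, then $\{pr,qs\}$ is their *diagonal pairing*.

**PROPOSITION 2.1** (see [6, Theorem 5.1]). *A tour is a master tour if and only if it lists the points as a Kalmanson sequence. Equivalently, the diagonal pairing of any four points is a longest one.*

In particular, a sufficiently small perturbation of $P$ does not increase $\mu(P)$. Hence $f_d(n)$ is unchanged if general position is required.

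We write points of $\mathbb R^d$ as $(t,y)$ with $t\in\mathbb R$ and $y\in\mathbb R^{d-1}$. For points $p_i=(t_i,y_i)$ with $t_1<\dots<t_n$, the *slopes* are the vectors
$$s_{ij}=\frac{y_j-y_i}{t_j-t_i}\qquad(i<j).$$
Note that $s_{ij}$ is a convex combination of $s_{i,i+1},\dots,s_{j-1,j}$. The sequence is *$\varepsilon$-flat* if all its slopes have length at most $\varepsilon$. A set of $n\ge2$ points is *thin* if it forms an $n^{-2}$-flat sequence in suitable orthonormal coordinates.

Binary strings of equal length are ordered lexicographically, and $\delta(x,y)$ is the first position in which $x$ and $y$ differ. For $x<y<z$,
$$\delta(x,z)=\min\{\delta(x,y),\delta(y,z)\}.\tag{2.1}$$

**PROPOSITION 2.2** (see [13, section 1.3 and Corollary 1]).

(i) *If the pairs from $\{1,\dots,n\}$ are colored with $M$ colors, there is an increasing sequence of at least $n^{1/M}$ indices whose consecutive pairs all have the same color.*

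(ii) *Let $q,r\ge2$ and $n\ge2^{2r^{q-1}}$. If the triples from $\{1,\dots,n\}$ are colored with $q$ colors, there is an increasing sequence of $r+2$ indices whose consecutive triples all have the same color.*

Distances on the unit sphere $S^k\subset\mathbb R^{k+1}$ are measured as angles. Let $\nu_k(\theta)$ be the normalized measure of a cap of radius $\theta$.

**PROPOSITION 2.3** (see [2] for (i) and [1] for (ii)). *Fix $0<\theta<90^\circ$, and let $k\ge2$.*

(i) *We have $\nu_k(\theta)\le(\sin\theta)^k$. As $k\to\infty$, the sphere $S^k$ can be covered by $(1/\sin\theta+o(1))^k$ caps of radius $\theta$.*

(ii) *A measurable subset of $S^k$ of diameter at most $2\theta$ has normalized measure at most $\nu_k(\theta)$.*

Finally, we need a special case of the maximal ergodic inequality.

**PROPOSITION 2.4** (see [7, 10]). *Let $X_1,X_2,\dots$ be independent $0$–$1$ variables with mean $\varphi$, and let $\lambda>0$. The probability that $X_1+\dots+X_j>\lambda j$ for some $j$ is at most $\varphi/\lambda$.*

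## 3. Geometric properties of Kalmanson sequences

This section contains three lemmas on flat sequences. The first shows that, up to a factor of two, it suffices to study them in their given order.

**LEMMA 3.1.** *Let $p_1,\dots,p_n$ be $\varepsilon$-flat with $\varepsilon<1$.*

(i) *All conditions (1.1) hold with strict inequality.*

(ii) *If $r\ge2$ of the points have a master tour, then at least $r/2+1$ of them form a Kalmanson sequence in the given order.*

*Proof.* Any two vectors $p_j-p_i$ with $i<j$ have a positive inner product. Hence $c_{ij}<c_{ik}$ and $c_{k\ell}<c_{j\ell}$ for $i<j<k<\ell$, which proves (i).

For (ii), let $p_i$ be the first and $p_\ell$ the last of the $r$ points. The master tour consists of two paths from $p_i$ to $p_\ell$. Suppose that one of them visits $p_k$ before $p_j$, where $i<j<k<\ell$. Then $\{p_ip_j,p_kp_\ell\}$ is a diagonal pairing, contrary to (i) and Proposition 2.1. So both paths follow the given order, and both are Kalmanson sequences. Their numbers of points add up to $r+2$. $\square$

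**LEMMA 3.2.** *Let $0<\varepsilon<1$. Let $K\subseteq\mathbb R^{d-1}$ be a closed convex cone with $\langle x,y\rangle\ge\varepsilon^2|x||y|$ for all $x,y\in K$. If an $\varepsilon$-flat sequence satisfies $s_{i+1,i+2}-s_{i,i+1}\in K$ for all $i$, then it is a Kalmanson sequence.*

*Proof.* Only (1.2) has to be verified. Fix $i<j<k<\ell$, and put $\alpha=s_{ij}$, $\beta=s_{jk}$, and $\gamma=s_{k\ell}$. By taking sums and convex combinations, we see that $\beta-\alpha$, $\gamma-\beta$, and $\gamma-\alpha$ lie in $K$. For $0\le\sigma,\tau\le1$, define
$$z=(p_k-p_j)+\sigma(p_j-p_i)+\tau(p_\ell-p_k),\qquad G(\sigma,\tau)=|z|.$$
Condition (1.2) reads $G(1,1)+G(0,0)\le G(1,0)+G(0,1)$. Hence it suffices to show that
$$\frac{\partial^2G}{\partial\sigma\,\partial\tau}=\frac{\langle\Pi(p_j-p_i),\Pi(p_\ell-p_k)\rangle}{|z|}\le0,\tag{3.1}$$
where $\Pi$ is the orthogonal projection onto $z^\perp$.

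The vector $z$ is a positive multiple of $(1,\zeta)$ for a convex combination $\zeta$ of $\alpha,\beta,\gamma$. Thus $|\zeta|\le\varepsilon$, and both $x=\zeta-\alpha$ and $y=\gamma-\zeta$ lie in $K$. Since $\Pi(1,\alpha)=-\Pi(0,x)$ and $\Pi(1,\gamma)=\Pi(0,y)$, the numerator in (3.1) is a positive multiple of
$$-\langle x,y\rangle+\frac{\langle x,\zeta\rangle\langle y,\zeta\rangle}{1+|\zeta|^2}\le-\langle x,y\rangle+\varepsilon^2|x||y|\le0.\qquad\square$$

For a necessary condition, consider four points with positive gaps $g_i=t_{i+1}-t_i$ and slopes $\alpha=s_{12}$, $\beta=s_{23}$, $\gamma=s_{34}$. Define
$$\Phi=|\alpha-\gamma|^2-\frac{g_2}{g_1+g_2}|\alpha-\beta|^2-\frac{g_2}{g_2+g_3}|\beta-\gamma|^2.\tag{3.2}$$
To *squeeze* a set by $\varepsilon$ means to apply the map $(t,y)\mapsto(t,\varepsilon y)$.

**LEMMA 3.3.** *If $\Phi<0$, then the four points violate (1.2) after being squeezed by any sufficiently small $\varepsilon>0$.*

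*Proof.* After squeezing, $c_{ij}=(t_j-t_i)(1+\varepsilon^2|s_{ij}|^2/2)+O(\varepsilon^4)$, where $s_{ij}$ is the original slope. For vectors $s_i$ and positive weights $g_i$ with sum $g$, we have the identity
$$\frac1g\Big|\sum_ig_is_i\Big|^2=\sum_ig_i|s_i|^2-\frac1g\sum_{i<j}g_ig_j|s_i-s_j|^2.$$
Applying it to $s_{13}$, $s_{24}$, and $s_{14}$ gives
$$c_{13}+c_{24}-c_{14}-c_{23}=\frac{\varepsilon^2}{2}\cdot\frac{g_1g_3}{g_1+g_2+g_3}\cdot\Phi+O(\varepsilon^4).\qquad\square$$

## 4. Finding many cities with a master tour

We treat arbitrary point sets in subsection 4.1. Subsection 4.2 gives a sharper bound for thin sets in $\mathbb R^3$.

### 4.1. Arbitrary sets

Let $q_d$ be the smallest number of caps of a common radius less than $45^\circ$ that cover $S^{d-2}$. Then $q_2=2$ and $q_3=5$. Proposition 2.3(i), with $\theta$ arbitrarily close to $45^\circ$, shows that $q_d\le(\sqrt2+o(1))^d$.

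**THEOREM 4.1.** *Fix $d\ge2$, and let $a_d=1/(q_d-1)$. Every set of $n$ points in Euclidean space $\mathbb R^d$ contains $\Omega((\log n)^{a_d})$ points with a master tour. Such points and their tour can be found with $O(n^3)$ arithmetic operations.*

*Proof.* Cover $S^{d-2}$ by $q_d$ caps of radius $\theta$, where $0<\theta<45^\circ$, and put $\varepsilon=\sqrt{\cos2\theta}$. The cones over these caps cover $\mathbb R^{d-1}$ and fulfill the assumption of Lemma 3.2.

Next, cover $S^{d-1}$ by $M$ caps of radius $\arctan\varepsilon$, where $M$ depends only on $d$. Number the points arbitrarily, and color each pair $i<j$ by a cap that contains the direction of $p_j-p_i$. Proposition 2.2(i) yields at least $n^{1/M}$ points whose consecutive differences point into one cap. With the center of this cap as the first coordinate direction, they form an $\varepsilon$-flat sequence.

Color each triple $i<j<k$ of this sequence by one of the $q_d$ cones that contains $s_{jk}-s_{ij}$. Let $r\ge2$ satisfy $2r^{q_d-1}\le(\log n)/M$. By Proposition 2.2(ii) and Lemma 3.2, there is a Kalmanson subsequence with $r+2$ points.

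In both steps, a longest sequence of one color is found by dynamic programming, first over points and then over pairs of points. $\square$

### 4.2. Thin sets in three dimensions

For thin sets in $\mathbb R^3$, the four quadrants can serve as cones. Proposition 2.2(ii) would then give the exponent $1/3$, which is best possible for general colorings with four colors [13]. We gain more because the quadrants come in opposite pairs. The proof refines the labelling argument of [13].

**THEOREM 4.2.** *Every thin set $P$ of $n$ points in $\mathbb R^3$ satisfies $\mu(P)\ge\frac14\sqrt{\log n}$.*

*Proof.* There are at most $n^3/6$ nonzero vectors $s_{jk}-s_{ij}$ with $i<j<k$. Rotate the $y$-plane so that each of them forms an angle of at least $n^{-3}$ radians with both coordinate axes. Let $Q_1$, $Q_2=-Q_1$, $Q_3$, and $Q_4=-Q_3$ be the closed quadrants.

A *$Q_a$-path* is a subsequence in which $s_{jk}-s_{ij}\in Q_a$ for any three consecutive members $p_i,p_j,p_k$. These differences lie in a cone of angle $\pi/2-2n^{-3}$. Since $\sin(2n^{-3})\ge n^{-4}$, Lemma 3.2 applies. So every $Q_a$-path has at most $r=\mu(P)$ points.

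For $s\in\mathbb R^2$, define $F_j(s)\in\{0,\dots,r-1\}^4$ as follows. Its $a$th entry is the largest number of edges in a $Q_a$-path that ends in $p_j$ and whose last slope $s'$ satisfies $s-s'\in Q_a$. The entry is zero if there is no such path. The $a$th entry does not decrease when a vector from $Q_a$ is added to $s$. Consequently, any two values $x,x'$ of $F_j$ satisfy
$$(x_1-x_1')(x_2-x_2')\le0\quad\text{or}\quad(x_3-x_3')(x_4-x_4')\le0.\tag{4.1}$$

Let $M_j$ be the set of coordinatewise maximal values of $F_j$. We claim that $M_i\ne M_j$ for $i<j$. By appending $p_j$ to paths that end in $p_i$, we see that $F_j(s_{ij})$ exceeds $F_i(s_{ij})$ in all four entries. If $M_i=M_j$, then some value of $F_i$ does so as well, contrary to (4.1).

It remains to count the possible sets $M=M_j$. For integers $k$ with $|k|<r$, let
$$A_k=\{(x_1,x_2):x\in M,\ x_3-x_4=k\},\qquad B_k=\{(x_3,x_4):x\in M,\ x_1-x_2=k\}.$$
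No element of $A_k$ exceeds another one in both entries. Otherwise, (4.1) would give $(x_3-x_3')^2\le0$ for the corresponding $x,x'\in M$. These vectors would then agree in their last two entries, and one of them would not be maximal.

Hence $A_k$ is a subset of a shortest lattice path from $(0,r-1)$ to $(r-1,0)$. This leaves at most $2^{4r}$ possibilities for $A_k$, and symmetrically for $B_k$.

Finally, these sets determine $M$. A vector $x\in M$ with $x_3-x_4=k$ and $x_1-x_2=\ell$ exists exactly if $A_k$ contains a pair with difference $\ell$. In that case, $x$ consists of the unique such pair in $A_k$ and the unique pair with difference $k$ in $B_\ell$. There are fewer than $4r$ sets $A_k$ and $B_k$, so $n\le2^{16r^2}$. $\square$

## 5. Instances in which few cities have a master tour

The upper bounds all come from one construction, whose input is a sequence of vectors. Subsection 5.1 reduces its analysis to a counting problem. In subsection 5.2, the vectors are chosen and the counting is carried out.

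### 5.1. The construction

Let $u_1,\dots,u_h\in\mathbb R^{d-1}$ satisfy $\langle u_k,u_\ell\rangle\ne0$ for all $k,\ell$. Two indices are *opposed* if this inner product is negative. In particular, opposed indices are distinct. A *clique* is a set of indices no two of which are opposed.

A set $Z\subseteq\{1,\dots,h\}$ is *admissible* if its increasing enumeration can be cut into nonempty *runs* $R_1,\dots,R_p$, where $p\ge0$, with the following properties.

(A1) Every run becomes a clique after the deletion of at most two elements.

(A2) For every $i<p$, there is an index $k_i$ with $\max R_i<k_i\le\min R_{i+1}$ that is opposed to all elements of $R_i$.

Let $A$ be the number of admissible sets. Let $n\ge2$, and assume that $m=\lceil\log n\rceil$ is at most $2^h$. We call $1,\dots,m$ the *levels* and identify them, in order, with the first $m$ binary strings of length $h$. A point set is built in three steps.

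**(S1)** To each level $x$, assign the vector $w_x=\sum_\ell x_\ell\rho^\ell u_\ell$. For $x<y$, we have $w_y-w_x=\rho^{\delta(x,y)}(u_{\delta(x,y)}+O(\rho))$. Fix $\rho>0$ so small that the following statements hold.

- If $v<y$ and $v<z$, then $\langle w_y-w_v,w_z-w_v\rangle$ has the sign of $\langle u_{\delta(v,y)},u_{\delta(v,z)}\rangle$.
- If $v<y<z$ and $\delta(y,z)<\delta(v,y)$, then $|w_z-w_v|^2-|w_z-w_y|^2$ has the sign of $\langle u_{\delta(v,y)},u_{\delta(y,z)}\rangle$.

For the second statement, write the expression as $|w_y-w_v|^2+2\langle w_y-w_v,w_z-w_y\rangle$. The first summand carries a higher power of $\rho$ than the second.

**(S2)** For $\sigma\in\{0,1\}^m$ and $0<\eta<1/2$, put
$$p_\sigma=\sum_{i=1}^m\sigma_i\eta^i\,(1,w_i).$$
If $\sigma<\tau$ and $\delta(\sigma,\tau)=i$, then the pair $p_\sigma,p_\tau$ has the positive gap $\eta^i(1+O(\eta))$ and the slope $w_i+O(\eta)$. Consider four strings in increasing order whose consecutive $\delta$-values are $i,j,k$. As $\eta\to0$, the quantity (3.2) satisfies
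$$\Phi\to\begin{cases}-2\langle w_i-w_j,w_k-w_j\rangle&\text{if }j<i\text{ and }j<k,\\ |w_k-w_i|^2-|w_k-w_j|^2&\text{if }i<j<k,\\ |w_i-w_k|^2-|w_i-w_j|^2&\text{if }k<j<i.\end{cases}\tag{5.1}$$
Fix $\eta$ so small that $\Phi<0$ whenever one of these cases applies and the limit is negative.

**(S3)** Squeeze the points so strongly that they are $n^{-2}$-flat and that every quadruple with $\Phi<0$ violates (1.2). This is possible by Lemma 3.3. Let $P$ consist of any $n$ of the resulting $2^m$ points. Then $P$ is thin.

Now consider $r\ge2$ points of $P$ that form a Kalmanson sequence in their given order. We arrange their strings in a binary tree $T$ by splitting them recursively at the first position in which they do not all agree. Strings with a $0$ go to the left, and strings with a $1$ go to the right. Each of the $r-1$ inner nodes is labelled by its splitting position, which is a level. Labels increase strictly along downward paths. For inner nodes $v$ and $y$, the notation $\delta(v,y)$ refers to their labels, read as strings of length $h$.

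**LEMMA 5.1.** *Let $v,y,z$ be inner nodes of $T$.*

(i) *If $y$ and $z$ lie in different subtrees of $v$, then $\delta(v,y)$ and $\delta(v,z)$ are opposed.*

(ii) *Let $y$ lie in the right subtree of $v$, and let $z$ lie in the right subtree of $y$. If $\delta(y,z)<\delta(v,y)$, then these two indices are not opposed. The same holds with "left" in both places.*

(iii) *Distinct inner nodes have distinct labels.*

*Proof.* For (i), take one leaf from each subtree of $y$ and one from each subtree of $z$. The first case of (5.1) applies to these four strings, with $j=v$. The limit cannot be negative, and the claim follows from (S1).

For (ii), take one leaf from the left subtree of $v$, one from the left subtree of $y$, and one from each subtree of $z$. The second case of (5.1) applies with $(i,j,k)=(v,y,z)$, and (S1) again gives the claim. The mirrored statement uses the third case.

For (iii), two nodes with the same label would lie in different subtrees of their lowest common ancestor. This contradicts (i). $\square$

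We may therefore identify the inner nodes with a set $W$ of $r-1$ levels. For $x\in W$, define
$$Z(x)=\{\delta(x,z):z\in W,\ z>x\}.$$

**LEMMA 5.2.** *The sets $Z(x)$, $x\in W$, are pairwise distinct and admissible.*

*Proof.* The string $x$ has a $0$ in every position of $Z(x)$. Thus, for $x<x'$ in $W$, the index $\delta(x,x')$ belongs to $Z(x)$ but not to $Z(x')$.

Fix $x$, and write $Z(x)=\{\ell_1<\dots<\ell_t\}$. Let $z_i$ be the smallest $z\in W$ with $z>x$ and $\delta(x,z)=\ell_i$. Then
$$z_j<z_i\quad\text{and}\quad\delta(z_j,z_i)=\ell_i\qquad\text{for }i<j.\tag{5.2}$$
Put $\ell_i$ and $\ell_{i+1}$ into the same run exactly if $z_{i+1}$ is an ancestor of $z_i$ in $T$.

To verify (A1), consider a run $\{\ell_a,\dots,\ell_b\}$. The nodes $z_b,\dots,z_a$ lie on a downward path. For $a<j\le b$, call $j$ *left* or *right* according to the subtree of $z_j$ that contains $z_{j-1},\dots,z_a$. Delete $\ell_j$ for the largest left index $j$ and for the largest right index $j$, as far as they exist.

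Let $\ell_i<\ell_j$ be two remaining elements of the run. Then $j>a$, and some index $j'>j$ of the run has the same side as $j$. Apply Lemma 5.1(ii) to $z_{j'},z_j,z_i$. By (5.2), it shows that $\ell_i$ and $\ell_j$ are not opposed.

To verify (A2), consider a run with largest element $\ell_b$, where $b<t$. The node $z_{b+1}$ is not an ancestor of $z_b$. By (5.2), it is not a descendant either. Let $v$ be the lowest common ancestor of these two nodes, and put $k=\delta(v,z_{b+1})$.

Let $\ell_i$ be any element of the run. Then $z_i$ and $z_{b+1}$ lie in different subtrees of $v$. By Lemma 5.1(i), the index $\delta(v,z_i)$ is opposed to $k$ and hence differs from $k$. On the other hand, (2.1) and (5.2) give $\delta(v,z_i)=\min\{k,\ell_i\}$. It follows that $\ell_i<k$ and that $\ell_i$ is opposed to $k$.

Finally, suppose that $k>\ell_{b+1}$. Then $v$ agrees with $z_{b+1}$ in the first $\ell_{b+1}$ positions, so $v>x$ and $\delta(x,v)=\ell_{b+1}$. Since $v<z_{b+1}$, this contradicts the choice of $z_{b+1}$. $\square$

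**LEMMA 5.3.** *The thin set $P$ satisfies $\mu(P)\le2\min\{m,A\}$.*

*Proof.* By Lemmas 5.1(iii) and 5.2, we have $r-1=|W|\le\min\{m,A\}$. Now apply Lemma 3.1(ii). $\square$

### 5.2. Choosing the vectors

From now on, let $n\ge3$ and $h=\lceil\log m\rceil$, so that $2^h=\Theta(\log n)$. In the plane, we take $u_\ell=1$ for all $\ell$. Lemma 5.3 and Theorem 4.1 then give the following result.

**THEOREM 5.4.** *We have $f_2(n)\le2\lceil\log n\rceil$, and hence $f_2(n)=\Theta(\log n)$.*

In three dimensions, we let the vectors rotate slowly.

**THEOREM 5.5.** *There are thin $n$-point sets $P\subset\mathbb R^3$ with $\mu(P)\le(\log n)^{1/2+o(1)}$. Hence $f_d(n)\le(\log n)^{1/2+o(1)}$ for every $d\ge3$.*

*Proof.* Put $L=\lceil\sqrt h\,\rceil$ and $N=4L+2$, and let $u_\ell=(\cos(2\pi\ell/N),\sin(2\pi\ell/N))$. No inner product vanishes, and two indices are opposed exactly if their cyclic distance modulo $N$ exceeds $L$.

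Every clique is contained in $L+1$ consecutive residue classes. Indeed, after shifting one member to $0$, all members have representatives in $[-L,L]$. On this interval, cyclic and ordinary distances coincide.

Consider an admissible set with runs $R_1,\dots,R_p$, and let $I_i$ be the integer interval $[\min R_i,\max R_i]$. By (A2), we have $\min R_{i+1}-\max R_i\ge L+1$. Therefore
$$p\le L+1\qquad\text{and}\qquad\sum_i(|I_i|+L)\le h+L.$$

For each run, choose $L+1$ consecutive residue classes that contain all but at most two of its elements. Let $J_i$ be the part of $I_i$ in these classes. It consists of blocks of at most $L+1$ integers, separated by gaps of $3L+1$ integers. Thus $|I_i|-|J_i|\ge|J_i|-(L+1)$, and
$$\sum_i|J_i|\le\frac{h+L+p}{2}\le\frac h2+L+1.$$

The intervals, the residue classes, and the exceptional elements can be chosen in $h^{O(L)}$ ways. After that, the admissible set is determined by a subset of $\bigcup_iJ_i$. Hence $A\le2^{h/2+O(\sqrt h\log h)}$, and Lemma 5.3 applies. $\square$

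By Theorem 4.2, the exponent $1/2$ cannot be lowered for thin sets.

In high dimensions, we arrange that opposed pairs are rare and yet all cliques are small. The first property limits all runs but the last one, and the second limits the last run. Let $H$ denote the binary entropy function.

**THEOREM 5.6.** *For every fixed $d\ge27$, we have $f_d(n)=O((\log n)^{b_d})$, where*
$$b_d=H\big(15\,(\sqrt3/2)^{d-3}\big)=O\big(d\,(\sqrt3/2)^d\big).$$

*Proof.* Put $\varphi=\nu_{d-3}(60^\circ)$. Choose $v_1,\dots,v_{2h}$ independently and uniformly from $S^{d-3}$, and let $u_\ell=(1/\sqrt2,v_\ell)\in\mathbb R^{d-1}$. Almost surely, no inner product $\langle u_k,u_\ell\rangle$ vanishes. Two indices $k,\ell$ are opposed exactly if the angle between $v_k$ and $v_\ell$ exceeds $120^\circ$.

Call $k$ *crowded* if, for some $1\le j<k$, more than $4\varphi j$ of the indices $k-j,\dots,k-1$ are opposed to $k$. Given $v_k$, the other indices are opposed to $k$ independently, each with probability $\varphi$. By Proposition 2.4, the index $k$ is crowded with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ there are at least $h$ uncrowded indices.

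Next, choose $0<\gamma<30^\circ$ with $\nu_{d-3}(60^\circ+\gamma)\le2\varphi$. Partition the sphere into finitely many measurable cells of diameter at most $\gamma$, independently of $h$. For any clique, the cells that contain its vectors $v_\ell$ form a set of diameter at most $120^\circ+2\gamma$. By Proposition 2.3(ii), this set has measure at most $2\varphi$.

There are only finitely many unions of cells. By the law of large numbers, with probability tending to one, each union of measure at most $2\varphi$ contains at most $6\varphi h$ of the $2h$ vectors. In that case, every clique has at most $6\varphi h$ elements.

For large $h$, we can therefore fix an outcome with both properties. We use the vectors of $h$ uncrowded indices, in their original order, as input to the construction. Consider an admissible set $Z$ for this input, and keep the original numbering. For $i<p$, the index $k_i$ in (A2) is uncrowded, so
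$$|R_i|\le4\varphi\,(k_i-\min R_i).$$
The intervals $[\min R_i,k_i)$ are disjoint. Hence these runs have at most $8\varphi h$ elements altogether. By (A1), the last run has at most $6\varphi h+2$ elements. Thus $|Z|\le15\varphi h$ for large $h$.

By Proposition 2.3(i) and $d\ge27$, we have $15\varphi\le15(\sqrt3/2)^{d-3}<1/2$. The entropy bound for binomial sums gives
$$A\le\sum_{j\le15\varphi h}\binom hj\le2^{b_dh}=O\big((\log n)^{b_d}\big).$$
Lemma 5.3 completes the proof. $\square$

For $d<27$, we may take $b_d=1$ by Theorem 5.4. Together with section 4, this proves results (1) and (2).

## 6. A norm without an Erdős–Szekeres theorem

In a normed plane, collinear points and convex polygons fulfill the Kalmanson conditions by the triangle inequality. So large planar sets contain large subsets with a master tour under every norm. This is no longer true in three dimensions.

**THEOREM 6.1.** *There is a norm on $\mathbb R^3$ such that, for every $n\ge4$, some set $P$ of $n$ points satisfies $\mu(P)=4$.*

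*Proof.* For $j\ge1$, put $x_j=2^{-j}$ and $v_j=(1,x_j,x_j^2)$. For $k\ge1$, let $\psi_k$ be the linear form with
$$\psi_k(1,x,x^2)=1+8^{-k}\big(x_k^2/8-(x-x_k)^2\big)\qquad\text{for all }x.$$
The coefficients of these forms are uniformly bounded, and
$$\|\xi\|=\max\Big\{|\xi_2|,\ |\xi_3|,\ \sup_k|\psi_k(\xi)|\Big\}$$
defines a norm on the vectors $\xi=(\xi_1,\xi_2,\xi_3)$.

We have $\psi_j(v_j)>1$. For $k\ne j$, the inequalities $x_k/2\le|x_j-x_k|<1$ give $0<\psi_k(v_j)<1$. Hence the norm coincides with $\psi_j$ on a neighborhood of $v_j$. Moreover, for $j<k<\ell$,
$$1-\psi_k(v_j)\ \ge\ \tfrac7{32}\,8^{-k}x_j^2\ >\ 8^{-\ell}x_j^2\ \ge\ 1-\psi_\ell(v_j).\tag{6.1}$$

Let $P$ consist of the points $p_j=R^jv_j$, $1\le j\le n$, where $R$ is sufficiently large. Then $c_{ij}=\psi_j(p_j-p_i)$ for $i<j$. For $i<j<k<\ell$, it follows that
$$\begin{aligned}c_{i\ell}+c_{jk}-c_{ik}-c_{j\ell}&=R^j\big(\psi_\ell(v_j)-\psi_k(v_j)+O(1/R)\big),\\ c_{i\ell}+c_{jk}-c_{ij}-c_{k\ell}&=R^k\big(\psi_\ell(v_k)+\psi_k(v_k)+O(1/R)\big).\end{aligned}$$
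Both expressions are positive, the first one by (6.1). So $\{p_ip_\ell,p_jp_k\}$ is always the unique longest pairing.

Now consider a tour through five points of $P$. The points $p_i$ and $p_\ell$ with the smallest and largest index cut it into two paths. Two of the other three points, say $p_j$ and $p_k$, lie on the same path. Then $\{p_ip_\ell,p_jp_k\}$ is not a diagonal pairing, and the tour is not a master tour.

On the other hand, any four points have a master tour, since a longest pairing can be made the diagonal one. $\square$

## 7. Discussion

We have shown that the number of cities with a master tour that is guaranteed in a Euclidean instance of fixed dimension is polylogarithmic, and that its exponent decays exponentially with the dimension. We leave three problems unsolved.

(1) Is $f_3(n)=(\log n)^{1/2+o(1)}$? Theorems 4.2 and 5.5 establish this order of growth only for thin sets. For general sets, Lemma 3.2 requires cones that are narrower than a right angle by a fixed amount, and four such cones do not cover the plane.

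(2) What is the exact rate of decay of the exponent? Our bounds place its base between $1/\sqrt2$ and $\sqrt3/2$.

(3) By Suk's theorem [16] and Theorem 5.4, we have $(1-o(1))\log n\le f_2(n)\le2\lceil\log n\rceil$. The lower bound uses only convex polygons. Can nonconvex Kalmanson sets improve it by a constant factor?

## References

[1] K. J. Böröczky and Á. Sagmeister, *The isodiametric problem on the sphere and in the hyperbolic space*, Acta Math. Hungar., 160 (2020), pp. 13–32.

[2] K. Böröczky, Jr., and G. Wintsche, *Covering the sphere by equal spherical balls*, in Discrete and Computational Geometry: The Goodman–Pollack Festschrift, Springer, Berlin, 2003, pp. 235–251.

[3] G. Christopher, M. Farach, and M. Trick, *The structure of circular decomposable metrics*, in Algorithms – ESA '96, Lecture Notes in Comput. Sci. 1136, Springer, Berlin, 1996, pp. 486–500.

[4] D. Conlon, J. Fox, J. Pach, B. Sudakov, and A. Suk, *Ramsey-type results for semi-algebraic relations*, Trans. Amer. Math. Soc., 366 (2014), pp. 5043–5065.

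[5] V. G. Deineko, R. Rudolf, J. A. A. van der Veen, and G. J. Woeginger, *Three easy special cases of the Euclidean travelling salesman problem*, RAIRO Oper. Res., 31 (1997), pp. 343–362.

[6] V. G. Deineko, R. Rudolf, and G. J. Woeginger, *Sometimes travelling is easy: The master tour problem*, SIAM J. Discrete Math., 11 (1998), pp. 81–93.

[7] R. Durrett, *Probability: Theory and Examples*, 5th ed., Cambridge University Press, Cambridge, 2019.

[8] M. Eliáš, J. Matoušek, E. Roldán-Pensado, and Z. Safernová, *Lower bounds on geometric Ramsey functions*, SIAM J. Discrete Math., 28 (2014), pp. 1960–1970.

[9] P. Erdős and G. Szekeres, *A combinatorial problem in geometry*, Compositio Math., 2 (1935), pp. 463–470.

[10] A. M. Garsia, *A simple proof of E. Hopf's maximal ergodic theorem*, J. Math. Mech., 14 (1965), pp. 381–382.

[11] Z. Jin and I. Tomon, *Ramsey numbers of semi-algebraic and semi-linear hypergraphs*, J. Combin. Theory Ser. B, 163 (2023), pp. 54–82.

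[12] K. Kalmanson, *Edgeconvex circuits and the traveling salesman problem*, Canad. J. Math., 27 (1975), pp. 1000–1010.

[13] G. Moshkovitz and A. Shapira, *Ramsey theory, integer partitions and a new proof of the Erdős–Szekeres theorem*, Adv. Math., 262 (2014), pp. 1107–1129; arXiv:1206.4001.

[14] C. H. Papadimitriou, *Computational Complexity*, Addison–Wesley, Reading, MA, 1994.

[15] C. Pohoata and D. Zakharov, *Convex polytopes from fewer points*, arXiv:2208.04878, 2022.

[16] A. Suk, *On the Erdős–Szekeres convex polygon problem*, J. Amer. Math. Soc., 30 (2017), pp. 1047–1053.
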